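# Eliminating Linear Definitions in Dynamic Answer Set Programming at polynomial cost over long traces

Claude

*Autonomous unpublished manuscript*

## Abstract

Translations between dynamic logic and Answer Set Programming (ASP) use auxiliary atoms to remain of polynomial size. We show that, on long traces, dynamic formulas need no auxiliary atoms that are defined by abbreviations and linear recursion. Every atom introduced by such a definition of length $n$ is equivalent, in the Dynamic logic of Here-and-There, to a formula with converse over the original alphabet. Written out without any sharing, this formula has length polynomial in $n$. The equivalence holds on all infinite traces and on all finite traces of length at least $cn^2$, for a constant $c$. The restriction on the length can be dropped if and only if Boolean circuits have formulas of polynomial size.

The same technique captures the stable models of a normal present-centered temporal program over $m$ atoms by a classical dynamic formula of polynomial length over the same atoms, on all traces of length at least $2m+5$. For these programs, the obstacle that Lifschitz and Razborov identified behind loop formulas thus disappears on long traces. However long the traces are, nonlinear definitions and rule heads in the past require exponential length, and disjunctive heads exclude polynomial length unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

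## 1 Introduction

Whoever has to mention a complicated thing twice gives it a name. Logic programmers do so with auxiliary atoms, and so do the translations inside their solvers [20]. Taking the names out again is expected to be costly, since substitution may double a formula at every level. In propositional logic, the cost is polynomial only if circuits have small formulas, that is, if $\mathrm P\subseteq\mathrm{NC}^1/\mathrm{poly}$, which is believed to be false. Lifschitz and Razborov [13] showed that the same obstacle separates ASP from classical logic. Unless this inclusion holds, the stable models of normal programs have no polynomial description by propositional formulas over the same atoms. This is the accepted explanation for the large number of loop formulas [14].

Cabalar, Diéguez, Schaub and Laferrière [5] extend ASP with the formulas of Linear Dynamic Logic (LDL [7]). They propose to write action theories as temporal logic programs and control knowledge as dynamic constraints. To implement this, they translate dynamic formulas into programs, with auxiliary atoms keeping the result small. The value of the dynamic language for modeling depends on the opposite question: how much of what rules and auxiliary atoms can say can also be said briefly by a dynamic formula about the original atoms? The standard methods are all exponential. They are the substitution of abbreviations, the conversion of automata into regular expressions [7, 12], and temporal loop formulas [1, 4].

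In what follows, we show how to avoid these exponentials once the trace is long enough. Our contributions are the following:

1. We eliminate all auxiliary atoms defined by abbreviations and linear recursion, in either direction of time. The resulting formulas use converse, have polynomial length, and are correct on traces of at least quadratic length (Theorem 1). For deterministic automata over a fixed alphabet, they are correct on all finite traces (Corollary 2).
2. We capture the stable models of normal present-centered programs by classical dynamic formulas of polynomial length, with converse and without new atoms, on traces of at least linear length (Theorem 3).
3. We show that the restrictions to long traces, linear definitions, and normal present-centered programs, as well as the use of converse, cannot be dropped, either unconditionally or under standard complexity assumptions (Theorems 2 and 4).

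For (1), we use the trace as a memory. A formula has one truth value at each time point, so a single formula can hold the registers of a whole array of processors. An instruction of these processors is carried out by a context in which the formula occurs *exactly once*. Lengths therefore add up instead of multiplying. This is explained in Section 3. For (2), the processors check that every true atom is founded, as described in Section 4. The proofs, including those for (3), are in Appendix A.

## 2 Dynamic Equilibrium Logic and linear definitions

We use the syntax and the three-valued semantics of [5]. Dynamic formulas $\varphi$ and path expressions $\rho$ over a finite alphabet $\mathcal A$ of atoms $a$ are given by

$$\varphi::=a\mid\bot\mid\top\mid[\rho]\varphi\mid\langle\rho\rangle\varphi\qquad\quad\rho::=\tau\mid\varphi?\mid\rho+\rho\mid\rho;\rho\mid\rho^*\mid\rho^-$$

Here $\tau$ is one step in time and $\rho^-$ is the *converse* of $\rho$. The other connectives are abbreviations:

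$$\begin{aligned}
\varphi\wedge\psi&=\langle\varphi?\rangle\psi&\varphi\vee\psi&=\langle\varphi?+\psi?\rangle\top&\varphi\to\psi&=[\varphi?]\psi\\
\neg\varphi&=\varphi\to\bot&\mathbf I&=[\tau^-]\bot&\mathbf F&=[\tau]\bot\\
\bullet\varphi&=\langle\tau^-\rangle\varphi&\widehat\circ\varphi&=[\tau]\varphi&\Box\varphi&=[\tau^*]\varphi
\end{aligned}$$

For $d>0$, we write $\tau^d$ and $\tau^{-d}$ for the sequence of $d$ copies of $\tau$ and of $\tau^-$, respectively, and we let $\tau^0=\top?$. The *length* $|\varphi|$ is the number of nodes in the syntax tree once all these abbreviations are expanded. A subformula is counted as often as it occurs.

A *trace* $\mathbf T$ of length $\lambda$, with $1\le\lambda\le\omega$, is a sequence of sets $T_k\subseteq\mathcal A$ for $k\in[0..\lambda)$. An *HT-trace* is a pair $\mathbf M=\langle\mathbf H,\mathbf T\rangle$ with $H_k\subseteq T_k$ for all $k$. It is *total* if $\mathbf H=\mathbf T$, and otherwise we write $\mathbf H<\mathbf T$.

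The Dynamic logic of Here-and-There assigns values in $\{0,1,2\}$. The value $\mathbf m(k,a)$ is 2 if $a\in H_k$, 1 if $a\in T_k\setminus H_k$, and 0 otherwise. The constants $\bot$ and $\top$ have values 0 and 2, and

$$\begin{aligned}
\mathbf m(k,\langle\rho\rangle\varphi)&=\max\nolimits_j\min(\mathbf m(k,j,\rho),\mathbf m(j,\varphi))\\
\mathbf m(k,[\rho]\varphi)&=\min\nolimits_j\operatorname{imp}(\mathbf m(k,j,\rho),\mathbf m(j,\varphi))
\end{aligned}$$

where $\operatorname{imp}(u,v)$ is 2 if $u\le v$ and $v$ otherwise. The step $\tau$ has value 2 on the pairs $(k,k+1)$, and a test $\varphi?$ has value $\mathbf m(k,\varphi)$ on $(k,k)$. Both have value 0 on all other pairs. Choice is maximum, sequence is max–min composition, star is the maximum over all powers, and converse exchanges the two time points.

Total HT-traces give the classical semantics of LDL, written $\mathbf T,k\models\varphi$. A formula or path expression has a nonzero value in $\langle\mathbf H,\mathbf T\rangle$ exactly where it holds classically in $\mathbf T$ [5, Theorem 1]. An HT-trace is a *model* of a theory if all its formulas have value 2 at time 0. A trace $\mathbf T$ is a *stable model* if $\langle\mathbf T,\mathbf T\rangle$ is a model and no $\langle\mathbf H,\mathbf T\rangle$ with $\mathbf H<\mathbf T$ is one. We write $\mathrm{DEL}(\Gamma,\lambda)$ for the set of stable models of $\Gamma$ of length $\lambda$.

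A *temporal program* [6] is a finite set of initial rules $B\to A$, dynamic rules $\widehat\circ\Box(B\to A)$ and final rules $\Box(\mathbf F\to(B\to A))$. The body $B$ is a conjunction and the head $A$ a disjunction of *temporal literals* $a,\neg a,\bullet a,\neg{\bullet a}$, where $\bullet$ occurs only in dynamic rules. A *global* rule stands for an initial and a dynamic rule with the same body and head. We call a program *present-centered* if no head contains $\bullet$, *normal* if each head has at most one unnegated literal, and *positive* if it has no negated literal. Normal programs may thus contain constraints and choices $a\vee\neg a$.

The auxiliary atoms that we eliminate are introduced as follows.

**Definition 1 (Linear definition).** A *layer* over an alphabet $\mathcal B$ consists of a nonempty finite set $X$ of new atoms and finitely many rules of the forms

$$\Box(\beta\to x)\qquad\text{and}\qquad\Box(\beta\wedge\langle\tau^e\rangle y\to x)$$

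where $x,y\in X$, $e\in\{-1,0,1\}$, and the *condition* $\beta$ is a dynamic formula over $\mathcal B$. A *linear definition* $D$ over $\mathcal A$ is a finite sequence of layers, each of them over $\mathcal A$ together with the atoms of the earlier layers. Its length $|D|$ is the number of defined atoms plus the total length of the rules. It is *basic* if every condition is $\top$, an atom or a negated atom.

An HT-trace $\mathbf M$ over $\mathcal A$ is extended to $\mathbf M^D$ by giving the defined atoms, layer by layer, the least values that satisfy the rules. Explicitly, each layer has a graph with vertices $(x,k)$. A rule of the first form gives an *exit* at $(x,k)$. A rule of the second form gives an edge from $(x,k)$ to $(y,k+e)$, provided that $k+e$ is a time point. Both have weight $\mathbf m(k,\beta)$. The value of $x$ at $k$ is the maximum, over the finite paths from $(x,k)$ that end with an exit, of the least weight used. It is 0 if there is no such path.

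On a total trace we keep only the edges and exits of weight 2, so that a vertex is true iff it reaches an exit. We write $\mathbf T^D$ for the result. By induction on the layers, $\mathbf T^D$ is the second component of $\langle\mathbf H,\mathbf T\rangle^D$.

A layer with a single rule of the first form is an abbreviation. Hence linear definitions include Boolean circuits and formulas with shared subformulas. They also include recursion over time. For instance, the rules

$$\Box(\mathit{start}_f\to\mathit{can}_f)\qquad\Box(\mathit{ride}_{g,f}\wedge\bullet\mathit{can}_g\to\mathit{can}_f)$$

for all floors $f,g$ define where a passenger can be, given the elevator rides offered so far.

## 3 Reduction to dynamic formulas

In this section, we translate defined atoms into formulas over the original alphabet.

**Theorem 1 (Elimination).** *There are a constant $c$ and a polynomial-time algorithm that, given a linear definition $D$ over $\mathcal A$ and a defined atom $x$, writes out a dynamic formula $\varphi_x$ over $\mathcal A$ with the following property. For every HT-trace $\mathbf M$ of length $\lambda$ with $c|D|^2\le\lambda\le\omega$, the value of $\varphi_x$ in $\mathbf M$ equals the value of $x$ in $\mathbf M^D$ at every time point.*

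We may assume that $\mathcal A$ contains only atoms that occur in $D$. As a first step, we pass to classical traces. The *code* of $\langle\mathbf H,\mathbf T\rangle$ is the trace over $\{a^h,a^t\mid a\in\mathcal A\}$ in which $a^h$ holds at $k$ iff $a\in H_k$, and $a^t$ holds at $k$ iff $a\in T_k$.

**Lemma 1.** *From $D$ one can compute in polynomial time a basic definition of length $O(|D|)$ over $\{a^h,a^t\mid a\in\mathcal A\}$. For each atom $x$ defined in $D$, it defines an atom $x^h$ that is true on the code of $\mathbf M$ exactly where $x$ has value 2 in $\mathbf M^D$.*

In particular, identifying $a^h$ and $a^t$ with $a$ shows that the classical truth of any formula $\varphi$ is computed by a basic definition of length $O(|\varphi|)$.

The second step is the core of the construction. We describe a parallel machine whose computations can be expressed by short formulas.

**Definition 2 (Routine).** Fix positive integers $R$ and $N>2R$. On a trace of length $\lambda\ge N$, there is a *processor* $i$ for each $i\ge0$ with $(i+1)N\le\lambda$. It has Boolean registers $1,\dots,R$, initially 0. A *routine* is a finite sequence of instructions, each executed by all processors at once:

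1. $\mathit{load}(z,\psi)$ sets register $z$ of processor $i$ to the truth value of the formula $\psi$ at time $iN$.
2. $\mathit{not}(z)$ complements register $z$.
3. $\mathit{reach}(S,W)$ takes a set $S$ of registers, called *sinks*, and a set $W$ of *wires* $(z,e,y)$ with $z\notin S$ and $e\in\{-1,0,1\}$. Such a wire leads from register $z$ of each processor $i$ to register $y$ of processor $i+e$, if the latter exists. A register gets value 1 iff some path of wires leads from it to a sink and all registers on the path, including both ends, hold 1.

Sinks keep their values. Taking all registers except $z$ as sinks, with the single wire $(z,0,y)$, gives the assignment $z:=z\wedge y$. With $\mathit{not}$ and $\mathit{load}$, we also obtain $z:=z\vee y$, $z:=z\wedge\neg y$ and $z:=y$, for $y\neq z$, without further registers.

We call time point $iN+d$, for $d\in[0..N)$, *cell* $d$ of processor $i$. Register $z$ is assigned the cells $z_+=2z-1$ and $z_-=2z$. A formula $\Phi$ *represents* the register contents if, for every processor and every $z$, its truth value at cell $z_+$ is the content of $z$ and its truth value at cell $z_-$ is the complement. Its values elsewhere do not matter. Define

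$$\kappa_d=\langle\tau^{-d};(\tau^{-N})^*\rangle\mathbf I\wedge\langle\tau^{N-1-d}\rangle\top\qquad\quad\mathit{mv}(d,e,d')=\kappa_d?\,;\tau^{eN+d'-d}\,;\kappa_{d'}?$$

The formula $\kappa_d$ holds exactly at the cells $d$ of existing processors. The path expression $\mathit{mv}(d,e,d')$ leads from cell $d$ of a processor $i$ to cell $d'$ of processor $i+e$.

For an instruction $\mathit{reach}(S,W)$, let

$$\pi_+=\sum_{(z,e,y)\in W}\mathit{mv}(z_+,e,y_+)\;+\;\sum_{z\in S}\mathit{mv}(z_+,0,0)\;+\;\sum_{z=1}^R\mathit{mv}(z_-,0,0)$$

and obtain $\pi_-$ by exchanging the subscripts $+$ and $-$. These expressions give two contexts

$$C_\pm(\Phi)=\langle(\Phi?;\pi_\pm)^*\rangle\kappa_0 .$$

We start from $\bigvee_z\kappa_{z_-}$ and transform the formula once per instruction, as shown in Table 1. There, $\nu_z$ stands for $\neg\kappa_{z_+}\wedge\neg\kappa_{z_-}$.

| instruction | formula replacing $\Phi$ |
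|---|---|
| $\mathit{load}(z,\psi)$ | $(\kappa_{z_+}\wedge\langle\tau^{-z_+}\rangle\psi)\vee(\kappa_{z_-}\wedge\langle\tau^{-z_-}\rangle\neg\psi)\vee(\nu_z\wedge\Phi)$ |
| $\mathit{not}(z)$ | $\langle(\kappa_{z_+}?;\tau)+(\kappa_{z_-}?;\tau^-)+\nu_z?\rangle\Phi$ |
| $\mathit{reach}(S,W)$ | $\neg C_-(\neg C_+(\Phi))$ |

*Table 1. Translation of instructions. Each entry contains $\Phi$ exactly once.*

**Lemma 2.** *Consider a routine of $t\ge1$ instructions whose loaded formulas have length at most $\ell$. Table 1 yields a formula of length $O(t(N^3+\ell))$ that represents the final register contents on every trace of length at least $N$.*

As an example, take the abbreviations $x_{j+1}=(x_j\wedge a_j)\vee(\neg x_j\wedge b_j)$. Substitution doubles the formula at each level. A routine keeps $x_j$ in a register and spends a constant number of instructions per level. Reading a register twice does not copy the formula that computed it.

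The third step is to evaluate a basic definition by a routine. The difficulty is that $n$ defined atoms carry $n$ bits per time point, whereas the machine has less than one. Each processor therefore stores the defined atoms only at sparse checkpoints and recomputes the values in between when it needs them. Linearity allows it to summarize its part of the trace by a small graph, and one $\mathit{reach}$ instruction per layer joins all these summaries.

**Lemma 3.** *Given a basic definition of length $n$ and a defined atom $x$, one can write out in polynomial time a formula without defined atoms that holds classically exactly where $x$ is true, on every finite or infinite trace of length at least $100n^2$.*

Finally, we return to three values. The formula

$$\theta=[(\tau+\tau^-)^*]\bigwedge_{a\in\mathcal A}(a\vee\neg a)$$

has value 2 throughout a total HT-trace and value 1 throughout any other. For a formula $\psi$ over the alphabet of codes, define $\psi^\dagger$ by

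$$\begin{aligned}
(a^h)^\dagger&=\theta\vee a&\top^\dagger&=\top&(\langle\rho\rangle\psi)^\dagger&=\theta\vee\langle\rho^\dagger\rangle\psi^\dagger\\
(a^t)^\dagger&=\theta\vee\neg\neg a&\bot^\dagger&=\theta&([\rho]\psi)^\dagger&=[\rho^\dagger]\psi^\dagger
\end{aligned}$$

where $\rho^\dagger$ applies $\dagger$ to the tests of $\rho$.

**Lemma 4.** *The value of $\psi^\dagger$ at time $k$ of $\mathbf M$ is 2 if $\mathbf M$ is total or if $\psi$ holds at time $k$ of its code. Otherwise it is 1.*

Now let $\psi$ be the formula that Lemma 3 provides for the atom $x^h$ of Lemma 1. Obtain $\psi^\circ$ from it by replacing both $a^h$ and $a^t$ by $a$. The formula of Theorem 1 is

$$\varphi_x=\psi^\dagger\wedge\neg\neg\psi^\circ .$$

Since all three values are preserved, defined atoms can be removed even when they take part in positive loops with the remaining atoms.

**Corollary 1.** *Let $D$ be a linear definition over $\mathcal A$ whose conditions are conjunctions of temporal literals. Let $P$ be a temporal program in which defined atoms occur only in bodies, and obtain $P'$ by replacing each of them, $x$, by $\varphi_x$. Then the translation is strongly faithful for $c|D|^2\le\lambda\le\omega$: for every dynamic formula $\gamma$ over $\mathcal A$,*

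$$\mathrm{DEL}(P'\cup\{\gamma\},\lambda)=\mathrm{DEL}(D\cup P\cup\{\gamma\},\lambda)|_{\mathcal A}.$$

For deterministic finite-state control, no bound on the trace length is needed. By comparison, regular expressions for such automata may need length $2^{\Omega(n)}$, even over two letters [12].

**Corollary 2.** *Fix $\mathcal A$. For every deterministic automaton with $n$ states over $2^{\mathcal A}$, there is a dynamic formula over $\mathcal A$, with converse and of length polynomial in $n$, whose finite classical models are exactly the accepted traces.*

The next result shows that the restrictions in Theorem 1 are needed.

**Theorem 2 (Limits of elimination).**

1. *Formulas $\varphi_x$ of polynomial length that are correct on traces of all lengths exist for all linear definitions iff $\mathrm P\subseteq\mathrm{NC}^1/\mathrm{poly}$.*
2. *Suppose that the output of every Boolean circuit, read as a linear definition, has a converse-free formula of polynomial length that is correct at time 0 on all traces of some length. Then $\mathrm P\subseteq\mathrm{NC}^1/\mathrm{poly}$.*
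3. *There are positive normal present-centered programs of length $O(n)$, with at most two atoms per body and a unique stable model of each length, that define an atom $z$ with the following property. Every formula without atoms that agrees with $z$ on all sufficiently long finite traces has length $\Omega(2^n)$.*

## 4 Capturing stable models by dynamic constraints

A formula $\varphi$ *captures* a program $P$ at length $\lambda$ if both are over the same alphabet and the classical models of $\varphi$ of length $\lambda$ are exactly the stable models of $P$ of that length. At that length, $P$ then has the same stable models as the choices $\Box(a\vee\neg a)$ together with the single dynamic constraint $\neg\varphi\to\bot$. We say that $\varphi$ *eventually captures* $P$ if it does so at all sufficiently large finite lengths.

At length 1, capturing normal programs in polynomial length is the problem addressed by Lifschitz and Razborov. A linear number of time points removes their obstacle.

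**Theorem 3 (Stable models without loop formulas).** *Given a normal present-centered program $P$ over $\mathcal A$, one can write out in polynomial time a dynamic formula with converse that captures $P$ at every length $\lambda$ with $2|\mathcal A|+5\le\lambda\le\omega$.*

No linearity is assumed here. The earlier states of a candidate trace are visible, so foundedness can be checked one state at a time. A processor can do this with one register per atom and two more.

Neither of the two conditions on $P$ can be omitted, even if we allow an arbitrarily large bound on the trace length.

**Theorem 4 (Limits of capturing).**

1. *Every temporal program of length $n$ is eventually captured, over its own atoms, by a formula of length $2^{O(n)}$. Length $2^{\Omega(n)}$ is necessary for some positive normal programs with $\bullet$ in heads.*
2. *If all present-centered programs, with disjunctive heads allowed, are eventually captured by formulas of polynomial length, then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

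The second item does not follow just from the coNP-hardness of checking stability. A formula might use an exponentially long trace to carry out one hard computation. The proof shows that it cannot do so for many neighboring states at once, because little information passes through a single time point.

## 5 Discussion

We have shown that, on long traces, dynamic formulas with converse are as succinct as linear definitions, up to a polynomial. In particular, formulas written as trees are as succinct there as formulas with shared subformulas. The same applies to the logic of Smith and Vardi [16], which uses two-way automata in place of path expressions, since each such automaton can be written as a layer.

Our reduction runs opposite to that of [5], and we use only the semantics given there. Lemma 1 reads recursion as a least fixpoint. The equivalences used in [5] would not serve this purpose, because they leave the label of $\langle\rho^*\rangle\varphi$ undetermined when $\rho$ can return to its starting point, as for $\rho=\top?$. The closest results to Theorem 3 are the temporal loop formulas of [1, 4]. They stay within temporal logic, and those of [4] apply to all finite lengths, but there may be exponentially many of them.

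Several ingredients come from elsewhere. In first-order logic, definitions can be eliminated at polynomial cost by using quantifiers to merge several occurrences of a formula into one [2]. A dynamic formula has only one free time variable, which is why we need cells and checkpoints. Storing the state of an automaton in the positions of a block goes back to Thomas [18] and is combined with transitive closure in [3]. Our way of joining summaries is an instance of this idea. Computing on a long bit vector with shifts and masks recalls vector machines [15], while two-rail coding and checkpointing are standard. The translation $\dagger$ is a variant of Friedman's [10]. The lower bounds use the $n\to n+n!$ method for two-way machines [11], saturation [8], and the covering argument of Fortnow and Santhanam [9]. To our knowledge, the single-occurrence simulation of Table 1, and its use for removing sharing and loop formulas, are new.

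Our polynomials have high degree, so the results concern the power of the language and do not provide a practical encoding. We also do not know whether the quadratic bound on the trace length in Theorem 1 can be made linear, as it is in Theorem 3.

## A Proofs

We repeatedly use the following fact about the graph of a layer on a classical trace.

**Boundary property.** Let $I$ be an interval of time points. A vertex in $I$ is true iff it has a path within $I$ to an exit or to a true vertex at an end of $I$. An end of $I$ that has no neighbor outside $I$ may be ignored.

To see this, follow a path to an exit until it first leaves $I$.

**Proof of Lemma 1.** We process the layers in order, and the subformulas of their conditions from the inside out. For each subformula $\psi$ we introduce atoms $\psi^h$ and $\psi^t$, meaning that its value is 2 and that its value is nonzero. The constant $\top$ is named by an atom with a rule of condition $\top$, and $\bot$ by an atom without rules.

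For $w\in\{h,t\}$, let $\rho^w$ replace each outermost test $\chi?$ in $\rho$ by $\chi^w?$. Minimum and maximum commute with both thresholds. Moreover, $u\le v$ holds iff $u=2$ implies $v=2$ and $u\ne0$ implies $v\ne0$. Hence, classically,

$$\begin{aligned}
(\langle\rho\rangle\psi)^w&\iff\langle\rho^w\rangle\psi^w\\
([\rho]\psi)^t&\iff\neg\langle\rho^t\rangle\neg\psi^t\\
([\rho]\psi)^h&\iff([\rho]\psi)^t\wedge\neg\langle\rho^h\rangle\neg\psi^h .
\end{aligned}$$

The negation of an atom is computed by a layer with one rule, and a conjunction is a diamond. It remains to treat a diamond $\langle\rho\rangle u$ whose tests and argument are atoms.

Push converse down to $\tau$ and build Thompson's automaton [19]. It has $O(|\rho|)$ transitions, labeled by $\tau$, $\tau^-$ or tests, with $\top?$ for empty moves. Take its states as the atoms of a new layer. A transition from $p$ to $q$ gives the rule $\Box(\top\wedge\langle\tau^{\pm1}\rangle q\to p)$ if it is a step, and $\Box(\chi\wedge\langle\tau^0\rangle q\to p)$ if it is a test $\chi?$. The final state $f$ gets the rule $\Box(u\to f)$. The initial state is then true exactly where $\langle\rho\rangle u$ holds.

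Each original layer is replaced by two copies, one with the conditions $\beta^h$ and one with the conditions $\beta^t$. By the max–min description of its values, these copies define $x^h$ and $x^t$. Every symbol of $D$ contributes a constant amount to the length. QED

**Proof of Lemma 2.** The initial formula represents registers holding 0. Suppose that $\Phi$ represents the current contents. The entry for $\mathit{load}$ writes the value of $\psi$ and its complement into the two cells of $z$. The entry for $\mathit{not}$ exchanges these two cells. Both leave all other cells unchanged.

For $\mathit{reach}$, no move of $\pi_+$ leaves cell 0. So $C_+(\Phi)$ holds at a register cell iff some path of $\pi_+$ leads from it to a cell 0 and $\Phi$ holds at all earlier cells of the path. From $z_-$ the only move goes to cell 0, so the value there is preserved. From $z_+$ the paths follow wires to a sink and then go to cell 0, so the value there becomes the new content of $z$.

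The context $C_-$ acts in the same way with the two cells exchanged. Writing $u$ and $u'$ for the old and the new content of $z$, we obtain:

| formula | at $z_+$ | at $z_-$ |
|---|---|---|
| $\Phi$ | $u$ | $\neg u$ |
| $C_+(\Phi)$ | $u'$ | $\neg u$ |
| $\neg C_+(\Phi)$ | $\neg u'$ | $u$ |
| $C_-(\neg C_+(\Phi))$ | $\neg u'$ | $u'$ |
| $\neg C_-(\neg C_+(\Phi))$ | $u'$ | $\neg u'$ |

Each $\kappa_d$ and each move has length $O(N)$, and there are at most $3R^2$ wires. Since $\Phi$ occurs once in each entry, an instruction adds $O(N^3+\ell)$ to the length. QED

**Proof of Lemma 3.** Let $X_1,X_2,\dots$ be the sets of atoms of the layers. Put $b=10n$ and $N=b^2$.

*Windows.* The *window* of processor $i$ is $[iN..(i+1)N]$ if processor $i+1$ exists, and $[iN..\lambda)$ otherwise. The windows cover the trace, any two adjacent time points lie in a common window, and consecutive windows share exactly one point.

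A processor addresses time $iN+o$ by the *offset* $o\in[0..2N]$. The offset lies in its window iff the following formula holds at $iN$:

$$\mathit{in}_o=\begin{cases}\langle\tau^o\rangle\top&\text{if }o\le N\\\langle\tau^o\rangle\top\wedge\neg\langle\tau^{2N-1}\rangle\top&\text{if }o>N.\end{cases}$$

The *checkpoints* are the offsets divisible by $b$, among them 0 and $N$. The *strips* are the $2b$ closed intervals between consecutive checkpoints. The *ports* of layer $j$ are the pairs in $X_j\times\{0,N\}$.

*Registers.* We use:

- $\mathit{val}[y,o]$ for each defined atom $y$ and checkpoint $o$;
- a buffer with one register for each defined atom and each of the $b+1$ points of a strip;
- $\mathit{link}[p,q]$, $\mathit{exit}[p]$ and $\mathit{port}[p]$ for ports $p,q$, reused for every layer;
- one spare register.

This makes $R\le n(2b+1)+n(b+1)+4n^2+4n+1\le41n^2$, so $N>2R$.

The routine has one stage per layer. We maintain that, before stage $j$, the $\mathit{val}$ registers of the earlier layers hold the true values at all checkpoints in the window. We also maintain that all $\mathit{val}$ registers at offsets outside the window hold 0. During stage $j$, we call a checkpoint vertex of layer $j$ *selected* if its $\mathit{val}$ register holds 1.

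*A pass over a strip.* Clear the buffer and copy the $\mathit{val}$ registers of the two bounding checkpoints into its ends. Then treat the layers $1,\dots,j$ in order, repeating the following round $n(b+1)$ times for each of them.

A round goes through all instances of rules of the layer whose offsets lie in the strip. For each instance, it computes in the spare register the conjunction of the body and of $\mathit{in}_o$ for the offsets $o$ involved. It then disjoins the result to the buffer register of the head. A condition $\beta$ on an input atom is loaded as $\langle\tau^o\rangle\beta$, together with the formulas $\mathit{in}_o$. Defined atoms are read from the buffer. After the last round of layer $j$, the ends of the buffer are copied back to $\mathit{val}$.

The number of rounds suffices to reach a fixpoint in each layer. Let $I$ be the part of the strip inside the window. If $I$ is nonempty, each of its ends is a checkpoint or the end of the trace. By the boundary property and induction on the layers, the buffer receives the true values of all layers before $j$ on $I$. For layer $j$, it therefore marks exactly the vertices with a path within $I$ to an exit or to a selected vertex. Outside $I$ it holds 0.

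*Closure.* A *closure* performs a pass over every strip, and repeats this $n(2b+1)$ times. As there are at most that many checkpoint vertices, the selection reaches a fixpoint. Any path within the window splits at checkpoints into paths within single strips. Hence a checkpoint vertex ends up selected iff it has a path within the window to an exit or to an initially selected vertex.

A *closure without exits* omits the rules of the first form in layer $j$ only. It selects the checkpoint vertices that have a path within the window to an initially selected vertex.

*Stage $j$.* The stage has four parts.

1. For each port $q$ in turn, select $q$ alone, or nothing if $q$ is outside the window. Run a closure without exits and set $\mathit{link}[p,q]:=\mathit{val}[p]$ for all ports $p$.
2. Select nothing, run a closure, and set $\mathit{exit}[p]:=\mathit{val}[p]$ for all ports $p$.
3. Set every $\mathit{port}[p]$ to 1. Execute a $\mathit{reach}$ whose sinks are all registers other than the $\mathit{port}$ and $\mathit{link}$ registers. Within a processor, wires lead from $\mathit{port}[p]$ to $\mathit{exit}[p]$ and to each $\mathit{link}[p,q]$, and from $\mathit{link}[p,q]$ to $\mathit{port}[q]$. In addition, $\mathit{port}[y,N]$ of each processor and $\mathit{port}[y,0]$ of the next one are wired in both directions.
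4. Select exactly the ports $p$ with $\mathit{port}[p]=1$, and run a closure.

A path from a port to an exit splits into paths within single windows, and these meet at ports. Parts 1 and 2 record exactly such paths. Conversely, recorded paths concatenate to paths of the layer. So after part 3, $\mathit{port}[p]$ holds the truth value of $p$ whenever $p$ is in the window.

If $p$ is outside the window, its $\mathit{exit}$ register and its outgoing $\mathit{link}$ registers hold 0, and there is no next processor. Hence $\mathit{port}[p]=0$. By the boundary property for the window, part 4 establishes the invariant for layer $j$.

*Output.* For each offset $o<2N$, extend the routine by one more pass, with all layers, over a strip containing $o$. The buffer register $z(o)$ for $x$ at $o$ then holds 1 iff $o$ is in the window and $x$ is true there. Let $\Phi_o$ be the formula that Lemma 2 gives for this routine. Since the windows cover the trace, the required formula is

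$$\bigvee_{o<2N}\langle\tau^{-o};\kappa_0?;\tau^{z(o)_+}\rangle\Phi_o .$$

A pass has $O(n^4)$ instructions, a closure has $O(n^3)$ passes, and there are $O(n)$ closures in total. Loaded formulas have length $O(N)$. By Lemma 2, the result has polynomial length, and it can be written out in polynomial time. QED

**Proof of Lemma 4.** If $\mathbf M$ is total, then $\theta$ has value 2, and so does every $\psi^\dagger$, by induction.

Otherwise $\theta$ has value 1. We prove the claim by simultaneous induction with the statement that $\rho^\dagger$ has value 2 exactly on the pairs that $\rho$ relates in the code. The cases of atoms, constants, path operators and diamonds follow directly from the definitions. For a box, $\psi^\dagger$ has value at least 1. Hence $\operatorname{imp}(\mathbf m(k,j,\rho^\dagger),\mathbf m(j,\psi^\dagger))$ is 1 if its arguments are 2 and 1, and it is 2 in all other cases. The first case occurs for some $j$ exactly when $[\rho]\psi$ fails at $k$ in the code. QED

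**Proof of Theorem 1.** Choose $c$ so that $c|D|^2\ge100n^2$, where $n=O(|D|)$ is the length of the basic definition of Lemma 1. The translation $\dagger$ multiplies lengths by $O(|\theta|)$, so $\varphi_x$ can be written out in polynomial time.

Let $v$ be the value of $x$ at time $k$ in $\mathbf M^D$, where $\mathbf M=\langle\mathbf H,\mathbf T\rangle$. We have $v\neq0$ iff $x$ is true at $k$ in $\mathbf T^D$. By Lemmas 1 and 3, this holds iff $\psi$ is true at $k$ in the code of $\langle\mathbf T,\mathbf T\rangle$, that is, iff $\mathbf T,k\models\psi^\circ$. So $\neg\neg\psi^\circ$ has value 0 if $v=0$, and value 2 otherwise.

It remains to see that $\psi^\dagger$ has value $v$ when $v\neq0$. If $\mathbf M$ is total, both values are 2. If not, Lemma 4 shows that $\psi^\dagger$ has value 2 when $v=2$ and value 1 when $v=1$. QED

**Proof of Corollary 1.** Let $\Gamma=D\cup P\cup\{\gamma\}$ and $\Gamma'=P'\cup\{\gamma\}$. By Theorem 1, $\mathbf M$ is a model of $\Gamma'$ iff $\mathbf M^D$ is a model of $\Gamma$.

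First, every stable model $\mathbf U$ of $\Gamma$ equals $\mathbf T^D$, where $\mathbf T=\mathbf U|_{\mathcal A}$. Otherwise, take the first layer on which they differ. On this layer $\mathbf U$ contains $\mathbf T^D$, because the latter is least. Remove the surplus atoms of this layer from the first component of $\langle\mathbf U,\mathbf U\rangle$. The rules of the layer remain satisfied. In all other rules, heads keep their values and bodies do not increase, and $\gamma$ is unaffected. This contradicts stability.

Now let $\mathbf T$ be a classical model of $\Gamma'$. If some $\langle\mathbf H,\mathbf T\rangle$ with $\mathbf H<\mathbf T$ is a model of $\Gamma'$, its extension by $D$ shows that $\mathbf T^D$ is not stable for $\Gamma$.

Conversely, let $\mathbf M_1$ be a non-total model of $\Gamma$ with second component $\mathbf T^D$, and let $\mathbf M$ be its restriction to $\mathcal A$. Negated literals have the same values in $\mathbf M_1$ and $\mathbf M^D$. By induction on the layers, no defined atom has a larger value in $\mathbf M^D$ than in $\mathbf M_1$. So $\mathbf M^D$ is not total, and hence neither is $\mathbf M$. Since defined atoms occur only in the bodies of $P$, the HT-trace $\mathbf M^D$ is a model of $\Gamma$. Thus $\mathbf M$ shows that $\mathbf T$ is not stable for $\Gamma'$. QED

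**Proof of Corollary 2.** Assume $n\ge2$. Let $\delta$ be the transition function, and let $\beta_u$ be the conjunction of literals describing the letter $u\subseteq\mathcal A$. Take a layer with the rules $\Box(\beta_u\wedge\langle\tau\rangle x_{\delta(q,u)}\to x_q)$, and with $\Box(\beta_u\wedge\mathbf F\to x_q)$ whenever $\delta(q,u)$ is accepting. The atom of the initial state defines acceptance. So Theorem 1 covers all lengths from some $L=O(n^2)$ on.

Let $d=\lceil\log_2n\rceil$ and $N=4d+3$. For lengths in $[N..L)$, use a routine with two banks of $d$ registers and a spare one. The first bank holds the current state in binary. For each $o<L$, clear the second bank and do the following for all $q$ and $u$. Compute in the spare register whether $\langle\tau^o\rangle\beta_u$ holds and the first bank contains $q$, and disjoin the result to the registers of the second bank that are 1 in $\delta(q,u)$. Treat $\neg\langle\tau^o\rangle\top$ as an additional letter that leaves the state unchanged. Then copy the second bank to the first.

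At the end, compute acceptance into a register $z$ in the same way. If $\Phi$ is the formula of Lemma 2, then $\langle\tau^{z_+}\rangle\Phi$ reads the answer from processor 0.

There are at most $N2^{|\mathcal A|N}=n^{O(1)}$ traces of length below $N$, so the accepted ones can be listed. The three ranges of lengths are distinguished by formulas $\langle\tau^j\rangle\top$. QED

The exponential lower bounds rest on the following lemma.

**Lemma 5.** *Consider a basic definition with $s$ defined atoms and a fixed set $S\subseteq\mathcal A$. Let $x(i,j)$ be the truth value of $x$ at time $i$ of the trace made of $i+j+1$ copies of $S$. There are a number $t$ and a power $Q$ of $s!$ such that, for all atoms $x$, we have $x(i+Q,j)=x(i,j)$ whenever $i\ge t$, and $x(i,j+Q)=x(i,j)$ whenever $j\ge t$.*

**Proof of Lemma 5.** For input atoms take $t=0$ and $Q=1$. Suppose that $t$ and $Q$ work for all atoms before some layer. Put $Q'=s!\,Q$ and $t'=2t+sQ$. We first show, for $x$ in this layer and $i\ge t'$, that $x(i,j)$ implies $x(i+Q',j)$.

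Let $Z=[t..t+sQ]$. By hypothesis, the conditions at time $k$ of the shorter trace agree with those of the longer trace:

- at time $k$, if $k\le t+sQ$;
- at time $k+Q'$, if $k\ge t$;
- at all times $k+rQ$ with $0\le r\le s!$, if $k\in Z$.

Take a path from $(x,i)$ to an exit. Split it into *crossings*, which run inside $Z$ from one end to the other, and the remaining pieces. These pieces lie alternately in $[t..i+j]$ and in $[0..t+sQ]$. Shift those of the first kind by $Q'$ and leave the others in place.

Each crossing visits all $s+1$ points $t+rQ$ with $0\le r\le s$. Two of its first visits to these points carry the same atom. The subpath between them advances by $rQ$ in the direction of the crossing, for some $r\in[1..s]$. Repeating it $s!/r$ more times stretches the crossing by $Q'$. Only shifts by multiples of $Q$ between 0 and $Q'$ are used. We thus obtain a path from $(x,i+Q')$ to an exit in the longer trace. The argument for $j$ is symmetric.

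Write $i\preceq i'$ if $i=i'$, or if $t'\le i\le i'$ and $Q'$ divides $i'-i$. The pairs on which $x$ is true form an upward closed set for the product of this order with itself. By Dickson's lemma, this set has finitely many minimal elements. Choose $t''$ larger than $t'$ and than all their coordinates, for all atoms of the layer.

If $i\ge t''$, every minimal element below $(i+Q',j)$ is also below $(i,j)$. So $x(i+Q',j)=x(i,j)$, and likewise for $j$. Thus $t''$ and $Q'$ work for this layer and for all earlier ones. QED

**Proof of Theorem 2.** Recall that $\mathrm P\subseteq\mathrm{NC}^1/\mathrm{poly}$ holds iff every Boolean circuit has an equivalent Boolean formula of polynomial size.

*Item 2.* Fix the trace length and all states after time 0. Treat boxes as negated diamonds. In a subformula $\langle\rho\rangle\psi$, call an occurrence of $\tau$ outside the tests of $\rho$ *good* if time 1 exists and the rest of $\rho$ after this occurrence can be completed from time 1 to a point satisfying $\psi$. Without converse, this does not depend on $T_0$.

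Give each path subexpression two bits $(u,v)$. The bit $u$ says that it can be traversed without leaving time 0. The bit $v$ says that a good step in it can be reached without leaving time 0. They are computed as follows:

- a step has $(0,1)$ if it is good, and $(0,0)$ otherwise;
- a test has its truth value at time 0 as first bit, and 0 as second bit;
- a choice has $(u_1\vee u_2,\;v_1\vee v_2)$;
- a sequence has $(u_1\wedge u_2,\;v_1\vee(u_1\wedge v_2))$;
- a star has $(1,v_1)$.

The diamond holds at time 0 iff $v\vee(u\wedge\psi)$ does. So the formula is evaluated from $T_0$ by a tree of linear size over a domain of four values. Spira's balancing [17], with a case distinction over the four values of a separating subtree, turns this tree into a Boolean formula of logarithmic depth, and hence of polynomial size.

*Item 1.* On traces of length 1, converse operators can be deleted. So one direction follows from item 2.

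For the other, assume the inclusion and consider the basic definition of Lemma 1, of length $n$. For each $k<\lambda<100n^2$, the truth of $x^h$ at time $k$ of a trace of length $\lambda$ is computed by a circuit of polynomial size. By assumption, it is also computed by a Boolean formula of polynomial size. Replace the input for atom $a$ at time $j$ by $\langle\tau^{j-k}\rangle a$, and conjoin the guard $\langle\tau^{-k}\rangle\mathbf I\wedge\langle\tau^{\lambda-1-k}\rangle\mathbf F$. Guard the formula of Lemma 3 by $\langle(\tau^-)^*;\tau^{100n^2-1}\rangle\top$. The disjunction of all these formulas is correct on every trace, and the proof of Theorem 1 applies to it.

*Item 3.* For $n\ge2$, choose a prime $p$ with $2^{n-1}<p<2^n$. Take a circuit of $O(n)$ conjunctions and negations that maps an $n$-bit number $r<p$ to $r+1\bmod p$ and has a gate $z$ for $r\ne0$.

Represent every input and gate $g$ by two atoms $g$ and $\bar g$. A gate $g=u\wedge v$ gives the global rules $u\wedge v\to g$, $\bar u\to\bar g$ and $\bar v\to\bar g$. A gate $g=\neg u$ gives $\bar u\to g$ and $u\to\bar g$. Initial facts set the input to 0, and dynamic rules copy the previous output to the input. In the least model of this program, which is its unique stable model, $z$ holds at time $k$ iff $p\nmid k$.

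Suppose that $\varphi$ agrees with $z$ on all sufficiently long finite traces. By Lemma 1, it is computed by a basic definition with $s=O(|\varphi|)$ atoms. By Lemma 5, the property $p\nmid k$ is eventually periodic with a period that is a power of $s!$. So $p$ divides $s!$, and $s\ge p$. QED

**Proof of Theorem 3.** Let $\mathbf T$ be a classical model of $P$. Call a rule *active* at time $k$ if it applies at $k$, its body is true in $\mathbf T$ at $k$, and the negated literals of its head are false there. Initial, dynamic and final rules apply where $\mathbf I$, $\neg\mathbf I$ and $\mathbf F$ hold, respectively. Activity of a rule $r$ is thus expressed by a formula $\alpha_r$ of length $O(|r|)$. An active rule has a head atom, and this atom belongs to $T_k$.

Let $L_k\subseteq T_k$ be the least set that contains the head atom of a rule active at $k$ whenever it contains all body literals of that rule that are plain atoms. We claim that $\mathbf T$ is stable iff $L_k=T_k$ for all $k$.

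If $L_k\ne T_k$, obtain $\mathbf H$ from $\mathbf T$ by replacing $T_k$ by $L_k$. The rules at time $k$ hold in $\langle\mathbf H,\mathbf T\rangle$ by the definition of $L_k$. At all other times, heads keep their values because $P$ is present-centered, and bodies do not increase. So $\mathbf T$ is not stable.

Conversely, let $\langle\mathbf H,\mathbf T\rangle$ be a model with $\mathbf H<\mathbf T$, and take the least $k$ with $H_k\ne T_k$. At time $k$, all literals other than plain atoms have their classical values. So $H_k$ has the closure property that defines $L_k$, and $L_k\subseteq H_k\subsetneq T_k$. This proves the claim.

Use a register $h_a$ for each atom, a spare register, and a register $z$ that is first set to 1. Let $N=2|\mathcal A|+5$. For each offset $o<2N$, do the following.

1. Clear all registers $h_a$.
2. Repeat $|\mathcal A|$ times, for each rule $r$ with a head atom $a$: load $\langle\tau^o\rangle\alpha_r$ into the spare register, conjoin $h_{a'}$ for every plain body atom $a'$, and disjoin the result to $h_a$.
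3. For each atom $a$, load $\neg\langle\tau^o\rangle a$ into the spare register, disjoin $h_a$, and conjoin the result to $z$.

Processor $i$ ends with $z=1$ iff $L_k=T_k$ for all time points $k\in[iN..iN+2N)$. These intervals cover every trace of length at least $N$. With $\Phi$ from Lemma 2, the formula $\bigwedge P\wedge\Box(\kappa_{z_+}\to\Phi)$ captures $P$ at all these lengths. QED

**Proof of Theorem 4.**

*Item 1, upper bound.* Let $\mathbf T$ be a finite classical model of $P$. Once $H_{k-1}$ and $H_k$ are fixed, satisfaction of the rules at time $k$ in $\langle\mathbf H,\mathbf T\rangle$ is expressed by a formula about $\mathbf T$ of length $O(n)$. It is obtained by replacing the unnegated literals by constants. The conditions $H_k\subseteq T_k$ and $H_k\ne T_k$ also have such formulas.

Hence one layer of length $2^{O(n)}$ defines atoms $x_{H,f}$, for $H\subseteq\mathcal A$ and $f\in\{0,1\}$, with the following meaning at time $k$. There are sets $H_j\subseteq T_j$ for $j\le k$ that satisfy the rules applying up to time $k$, such that $H_k=H$, and such that $f=1$ iff one of the inclusions is proper. Each rule of the layer either starts such a sequence at time 0 or extends one by a step.

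A further layer defines $y$ as $\langle\tau^*\rangle(\mathbf F\wedge\bigvee_Hx_{H,1})$. By Theorem 1, the formula $\bigwedge P\wedge\neg\varphi_y$ has length $2^{O(n)}$ and eventually captures $P$.

*Item 1, lower bound.* Extend the counter program from the proof of Theorem 2 by the final rule $z\to w$, the dynamic rule $w\to\bullet w$, and the global rules $w\to a$ for all atoms $a$.

If $p\nmid\lambda-1$, the least model of length $\lambda$ makes every atom true at every time point. Otherwise it is the run of the counter, with $w$ false. So the trace of $\lambda$ copies of the full alphabet is stable iff $p\nmid\lambda-1$. Lemmas 1 and 5, applied at time 0 of these traces, show that any formula eventually capturing the program has length $\Omega(p)$. The program has length $O(\log p)$.

*Item 2.* We use saturation [8]. For each clause $C$ of at most three literals over the variables $u_1,\dots,u_n$, let $\overline C$ be the conjunction that contains $\bar u_i$ for each literal $u_i$ of $C$, and $u_i$ for each literal $\neg u_i$. The program $P_n$ has the global rules

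$$s_C\vee\neg s_C,\qquad u_i\vee\bar u_i,\qquad s_C\wedge\overline C\to w,\qquad w\to u_i,\qquad w\to\bar u_i .$$

For a set $F$ of clauses, let the state $T_F$ contain $w$, all $u_i$ and $\bar u_i$, and the atoms $s_C$ with $C\in F$. A proper subset of $T_F$ that satisfies the rules as first component must keep these $s_C$ and omit $w$. Such a subset exists iff $F$ is satisfiable. So a trace made of states $T_F$ is stable iff all its clause sets are unsatisfiable.

Suppose that $\varphi$ has polynomial length and eventually captures $P_n$. Take a basic definition for $\varphi$ with $s$ atoms, and put $t=s^2+2s$. Fix a finite stable trace $\mathbf W$, made of states $T_F$, that is longer than the bound from which $\varphi$ captures $P_n$.

With a tuple $\vec F$ of $t$ clause sets, associate the trace of their $t$ states followed by $\mathbf W$. This trace satisfies $\varphi$ iff all members of $\vec F$ are unsatisfiable. The *certificate* of $\vec F$ records, for each layer:

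- (a) the true vertices at time $t$;
- (b) the pairs of vertices at time $t$ joined by a path within $\mathbf W$;
- (c) the vertices at time $t$ with a path to an exit within $\mathbf W$.

A certificate has at most $t$ bits.

Given the certificate of $\vec F$ and any tuple $\vec G$, evaluate the layers on the time points $[0..t]$ of the trace of $\vec G$, adding (b) as edges and (c) as exits. Say that $\vec G$ *fits* the certificate if this evaluation reproduces (a) and makes $\varphi$ true at time 0. Given the first state of $\mathbf W$, this can be checked in polynomial time. Every tuple of unsatisfiable clause sets fits its own certificate.

Suppose that $\vec G$ fits the certificate of $\vec F$. We show by induction on the layers that the computed values are the true ones for $\vec G$, and that the true values on $\mathbf W$ agree for $\vec F$ and $\vec G$. If this holds for the earlier layers, the next layer has the same graph on $\mathbf W$ for both tuples. So (b) and (c) are correct for $\vec G$, and hence so are the computed values. By (a), the values at time $t$ agree for the two tuples. By the boundary property, they agree on all of $\mathbf W$.

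It follows that the trace of $\vec G$ satisfies $\varphi$. So all members of $\vec G$ are unsatisfiable.

We finish with the covering argument of [9]. Let $U$ be a nonempty set of unsatisfiable clause sets. Some certificate belongs to at least $(|U|/2)^t$ tuples in $U^t$. At least half of the members of $U$ occur in these tuples. Start with all unsatisfiable clause sets, of which there are $2^{O(n^3)}$, remove the members covered in this way, and repeat.

This yields $O(n^3)$ certificates such that a clause set is unsatisfiable iff it occurs in a tuple that fits one of them. Take as advice these certificates, the formula $\varphi$ and the first state of $\mathbf W$. Guessing the tuple then puts unsatisfiability in $\mathrm{NP/poly}$. QED
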